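\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}{Hypothesis}[section]
\newtheorem*{ocp}{Optimal Control Problem}
\numberwithin{equation}{section}
\def\O{\Omega}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\U{\mathcal{U}}
\def\D{\mathcal{D}}
\def\T{\mathcal{T}}
\def\K{\mathcal{K}}
\def\E{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cH{\mathcal{H}}
\def\cR{\mathcal{R}}
\def\M{\mathsf{M}}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Critical mutation rate and minimum time in a chemostat]{Critical mutation rate and minimum selection time in a trait-structured chemostat model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the problem of bringing the mean half-saturation constant of a trait-structured Monod chemostat below a level $k_0$ in minimum time, and of keeping it there. Alvarez-Latuz, Bayen and Coville obtained an optimal control for a large dilution bound and a sufficiently small mutation rate. For every positive mutation rate, every dilution bound and every nonzero initial population, we show that an optimal control exists if $k_0>k^+$ and that the problem is infeasible if $k_0<k^-$. The levels $k^\pm$ are given by principal eigenfunctions and have the same small-mutation asymptotics. If the half-saturation function has a single minimum, of power type, and the mutation rate is small, the threshold is exactly $k^+$. For $k_0$ near that minimum, this identifies the critical mutation rate. An example shows that the threshold can be smaller than $k^+$ at larger mutation rates. Finally, for a nondegenerate interior minimum and a bounded initial density that is continuous and positive there, we compute the minimum time to leading order as $k_0$ tends to the minimum with subcritical mutation.
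\end{abstract}

\maketitle

\section{Introduction}

\subsection{General context}
The dilution rate of a chemostat determines how much substrate is available, and thereby how strongly efficient strains are favoured. Mutation works against this selection, since it keeps producing less efficient strains. We quantify this balance for the system
\begin{equation}\label{main}
\begin{dcases}
\partial_t f=(\mu(s(t),z)-u(t))f+\alpha\Delta_z f & t>0,\ z\in\O,\\
\dot s=-\int_\O\mu(s(t),z)f(t,z)\,dz+u(t)(s_{in}-s) & t>0,\\
\partial_{\vec n}f=0 & t>0,\ z\in\partial\O,\\
s(0)=s_0,\quad f(0,\cdot)=f_0.
\end{dcases}
\end{equation}
Here $f$ is the density of individuals with trait $z$, $s$ is the substrate concentration, $s_{in}>0$ is its input value, $\alpha\ge0$ is the mutation rate, and the dilution rate $u$ is the control. The kinetics is of Monod type, with half-saturation function $r$ and maximal rate $\bar\mu>0$:
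\[
\mu(s,z)=\mu_{r(z)}(s),\qquad \mu_k(s):=\frac{\bar\mu s}{k+s}.
\]

\subsection{Related works}
Trait-structured resource competition is studied in \cite{DJMP,MPW}. For finitely many species, Bayen and Mairet \cite{BM} treated minimum-time selection by Pontryagin's principle and proposed near-optimal strategies based on a most rapid approach and on adaptive dynamics. Feedbacks regulating the substrate, called auxostats, are analysed in \cite{BCM}. The idea that too much mutation defeats selection goes back to Eigen's error threshold \cite{Ei}.

The closest work is that of Alvarez-Latuz, Bayen and Coville \cite{ABC}, who introduced the control problem below. Their Theorem 1.7 gives an optimal control under three conditions: $\alpha$ is below an unspecified $\alpha_0$, the dilution bound is at least $\max(1,4s_{in})\sup_{[0,s_{in}]\times\O}\mu$, and $f_0$ is bounded below near a minimum point of $r$. They reach the target by stabilizing a principal eigenfunction, an idea that we also use. Their paper proves no obstruction due to mutation and no estimate of the minimum time, and we know of no later result on these questions.

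\subsection{The minimum time problem}
Fix $u_{max}>0$, and let $\U$ be the set of measurable functions $u:\R_+\to[0,u_{max}]$. Given a level $k_0$, set
\[
\K[f]:=\frac{\int_\O rf}{\int_\O f},\qquad \T_0:=\{f\ |\ \K[f]\le k_0\}.
\]
\begin{ocp}
Find $u\in\U$ attaining
\begin{equation}\label{OCP}
T^*:=\inf_{u\in\U}T_u,\qquad T_u:=\inf\{T\ge0\ |\ f(t,\cdot)\in\T_0\text{ for all }t\ge T\}.
\end{equation}
\end{ocp}
We call \eqref{OCP} \emph{feasible} if $T^*<+\infty$, and we speak of optimal controls only in that case.

\subsection{Notation and assumptions}
\begin{itemize}
\item $\O\subset\R^d$ is a bounded connected open set of class $C^1$. The function $r\in C(\bar\O)$ is positive and not constant. We set $r_0:=\min r$, $r_1:=\max r$ and $V:=r-r_0$.
\item Initial data belong to $\D:=(0,s_{in}]\times\{f_0\in L^1(\O)\ |\ f_0\ge0,\ f_0\ne0\}$.
\item We write $\av{\chi}_g:=\int\chi g/\int g$, and $(\cdot,\cdot)$ for the $L^2$ product. The letters $c,C$ denote positive constants which may change from line to line.
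\item All operators carry Neumann conditions. The lowest eigenvalue of $-b\Delta+W$ on $\O$ is $\lambda(b,W)$, and $\E(b):=\lambda(b,V)$. The function $\E$ is concave and increasing, and $\E(0^+)=0$.
\end{itemize}
The next two hypotheses are used only where stated. The second implies the first, with $\beta=2$.

\begin{hyp}\label{H1}
There are $\bar x\in\bar\O$ and $\beta>0$ such that $c|z-\bar x|^\beta\le V(z)\le C|z-\bar x|^\beta$ on $\O$.
\end{hyp}

\begin{hyp}\label{H2}
The function $r$ has a unique minimum point $\bar x$ in $\bar\O$, this point lies in $\O$, and in suitable orthonormal coordinates $V(\bar x+x)=\frac12\sum_ih_ix_i^2+o(|x|^2)$ with all $h_i>0$.
\end{hyp}

\subsection{Main results and organization}

\subsubsection{Existence and non-existence for all mutation rates}
For $\alpha>0$ and $\sigma\in[0,s_{in}]$, let $\Lambda(\sigma,\alpha)$ be the largest eigenvalue of $\alpha\Delta+\mu(\sigma,\cdot)$, and let $\varphi_{\sigma,\alpha}>0$ be its eigenfunction of mass one. The map $\Lambda(\cdot,\alpha)$ is continuous and increasing, and vanishes at $0$. We set
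\[
\sigma_\alpha:=\max\{\sigma\le s_{in}\ |\ \Lambda(\sigma,\alpha)\le u_{max}\},\qquad
\rho(\sigma,\alpha):=\av{(r+\sigma)^{-1}}_{\varphi_{\sigma,\alpha}}^{-1}-\sigma,
\]
\[
k^-(\alpha):=\min_{0\le\sigma\le\sigma_\alpha}\rho(\sigma,\alpha),\qquad
k^+(\alpha):=\min_{0\le\sigma\le\sigma_\alpha}\K[\varphi_{\sigma,\alpha}].
\]
Thus $k^+$ is the infimum of $\K$ over the nonzero stationary populations of admissible constant controls. By Jensen's inequality, and since $\varphi_{0,\alpha}$ is constant, $r_0<k^-\le k^+\le\K[1]$.

\begin{theorem}\label{th1}
Let $u_{max}>0$ and $(s_0,f_0)\in\D$.
\begin{itemize}
\item[(i)] If $\alpha>0$ and $k_0>k^+(\alpha)$, then \eqref{OCP} has an optimal control. The same holds if $\alpha=0$ and $k_0$ exceeds the essential infimum of $r$ on $\{f_0>0\}$.
\item[(ii)] If $\alpha>0$ and $k_0<k^-(\alpha)$, then \eqref{OCP} is infeasible. Moreover, $k^-$ is non-decreasing.
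\end{itemize}
\end{theorem}

The two levels agree to leading order for small mutation. Define
\[
\sigma_0:=\max\{\sigma\le s_{in}\ |\ \mu_{r_0}(\sigma)\le u_{max}\},\quad
\sigma_*:=\min(r_0,\sigma_0),\quad a(s):=\frac{\bar\mu s}{(r_0+s)^2},\quad a_*:=a(\sigma_*).
\]
Then $a_*$ is the maximum on $[0,\sigma_0]$ of the selection gradient $a$.

\begin{theorem}\label{th2}
For every $u_{max}>0$, one has $k^\pm(\alpha)-r_0\sim\E(\alpha/a_*)$ as $\alpha\downarrow0$.
\end{theorem}

These theorems are proved in Section~\ref{sec3}. Since $k^+(\alpha)\to r_0$, they contain \cite[Theorem 1.7]{ABC}, without the condition on $u_{max}$ and, for $\alpha>0$, without the condition on $f_0$.

\subsubsection{The exact threshold}
Our main result closes the gap between $k^-$ and $k^+$ for small $\alpha$.

\begin{theorem}\label{th3}
Suppose that Hypothesis~\ref{H1} holds, and let $u_{max}>0$. There is $\alpha_1>0$ such that $k^+$ is continuous and increasing on $(0,\alpha_1]$ and such that, for all $(s_0,f_0)\in\D$, the following holds.
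\begin{itemize}
\item[(i)] For $0<\alpha\le\alpha_1$, problem \eqref{OCP} has an optimal control if $k_0>k^+(\alpha)$, and it is infeasible if $k_0<k^+(\alpha)$.
\item[(ii)] For $r_0<k_0<k^-(\alpha_1)$, let $\alpha_*\in(0,\alpha_1)$ solve $k^+(\alpha_*)=k_0$. Then \eqref{OCP} has an optimal control for all $\alpha\in(0,\alpha_*)$, and it is infeasible for all $\alpha\in(\alpha_*,+\infty)$.
\item[(iii)] As $k_0\downarrow r_0$, one has $\alpha_*\sim a_*\E^{-1}(k_0-r_0)$. Under Hypothesis~\ref{H2}, this reads
\[
\alpha_*\sim\nu_*(k_0-r_0)^2,\qquad \nu_*:=\frac{2a_*}{(\sum_i\sqrt{h_i})^2}.
\]
\end{itemize}
\end{theorem}

Hypothesis~\ref{H1} covers the example $r(z)=z$ on $(1,3)$ simulated in \cite{ABC}. The restriction on $\alpha$ in (i) cannot be removed, because an oscillating substrate may do better than every stationary state.

\begin{proposition}\label{prop-ex}
Let $\O=(0,3)$, $\alpha=\bar\mu=1$ and $u_{max}\ge4$. There are a smooth $r$ satisfying Hypothesis~\ref{H2}, a value $s_{in}$ and a level $k_0<k^+(1)$ such that \eqref{OCP} has an optimal control for all data in $\D$.
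\end{proposition}

Theorem~\ref{th3} and Proposition~\ref{prop-ex} are proved in Section~\ref{sec4}.

\subsubsection{The minimum time}
For $a,\tau>0$ and $\nu\ge0$, set
\[
\Xi_a(\tau):=\sum_{i=1}^d\sqrt{\frac{\nu h_i}{2a}}\,\coth\big(\tau\sqrt{2\nu ah_i}\big)\quad\text{if }\nu>0,\qquad
\Xi_a(\tau):=\frac{d}{2a\tau}\quad\text{if }\nu=0.
\]
The function $\Xi_{a_*}$ decreases from $+\infty$ to $\sqrt{\nu/\nu_*}$.

\begin{theorem}\label{th4}
Suppose that Hypothesis~\ref{H2} holds, and let $u_{max}>0$. Fix $(s_0,f_0)\in\D$ with $s_0<s_{in}$ and $f_0\in L^\infty$, where $f_0$ is continuous and positive at $\bar x$. Let $k_0\downarrow r_0$, with $\alpha\ge0$ and $\alpha/(k_0-r_0)^2\to\nu\in[0,\nu_*)$. Then
\[
T^*\sim\frac{\tau_*}{k_0-r_0},\qquad\text{where }\ \Xi_{a_*}(\tau_*)=1.
\]
\end{theorem}

The proof is given in Section~\ref{sec5}. It shows that, in this limit, one comes within any factor larger than $1$ of $T^*$ by using at most two bang arcs and then holding $s$ slightly below $\sigma_*$. This strategy is in the spirit of \cite{BM}.

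\section{The state equation and existence of minimizers}\label{sec2}

\subsection{Reformulation}
We use the following standard facts (see \cite{Da}). The Neumann heat semigroup on $\O$ preserves positivity and mass and maps $L^1$ into $L^\infty$. Its kernel is bounded below by a positive constant for large times. Nash's inequality holds in the form
\begin{equation}\label{nash}
\|g\|_2^{2+4/d}\le C\big(\|\nabla g\|_2^2+\|g\|_2^2\big)\|g\|_1^{4/d},\qquad g\in H^1(\O).
\end{equation}
For a bounded potential, the spectrum is discrete and the principal eigenvalue is simple.

The nonlinearity in \eqref{main} is locally Lipschitz on $\R_+\times L^1$. With $m:=\int_\O f$, solutions satisfy $0<s\le s_{in}$ and $0<m\le s_{in}+m(0)$, because $\frac{d}{dt}(s+m)=u(s_{in}-s-m)$. The contraction principle therefore gives a unique global mild solution for each $u\in\U$ (compare \cite[Section 2]{ABC}). If $\alpha>0$, it is a variational solution for $t>0$, so that energy identities hold for a.e.\ $t$. We set
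\[
p:=\frac fm,\qquad \gamma(t):=\av{\mu(s(t),\cdot)}_{p(t)},\qquad \xi:=\frac{s_{in}-s}{m}.
\]
The density $p$ is the normalization of $g=e^{\int_0^tu}f$, and a direct computation gives
\begin{equation}\label{red}
\partial_tg=\alpha\Delta g+\mu(s(t),\cdot)g,\qquad \dot\xi=\gamma(1-\xi),\qquad
u=\frac{\dot s}{s_{in}-s}+\frac\gamma\xi .
\end{equation}
In particular $\xi$ moves monotonically towards $1$, and $s(t)<s_{in}$ for $t>0$.

Conversely, from any time on, we may prescribe a Lipschitz continuation of $s$ with values in $(0,s_{in})$. The first two equations in \eqref{red} then determine $p$, $\gamma$ and $\xi$. The third gives a control producing this path, and one only has to check that its values lie in $[0,u_{max}]$.

Finally, if $|s-\tilde s|\le\delta$ on an interval of length $L$, and if the corresponding solutions $g,\tilde g$ agree at its start, the comparison principle gives on this interval
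\begin{equation}\label{comp}
e^{-C\delta L}\tilde g\le g\le e^{C\delta L}\tilde g.
\end{equation}

\begin{lemma}\label{lem-s}
Let $\sigma\in(0,s_{in})$.
\begin{itemize}
\item[(a)] If $u\in\U$ and $s(t_0)<s_{in}$, then for all $t\ge t_0$,
\[
\int_{t_0}^t\mathbf 1_{\{s>\sigma\}}(\gamma-u)\le\Big|\log\frac{s_{in}-\sigma}{s_{in}-s(t_0)}\Big|+|\log\xi(t_0)|.
\]
\item[(b)] If $\mu_{r_0}(\sigma)<u_{max}$ and $\eta>0$, a control with at most two bang arcs achieves $s(t_0)=\sigma$ and $|\xi(t_0)-1|\le\eta$, at a time $t_0$ bounded independently of $\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $y=\log\frac{s_{in}-\sigma}{s_{in}-s}$ satisfies $\dot y=u-\gamma-\dot\xi/\xi$. Integrate $\frac{d}{dt}y_+=\mathbf 1_{\{s>\sigma\}}\dot y$ and use the monotonicity of $\xi$.

(b) We may assume that $\mu_{r_0}(\sigma)<(1-\eta)u_{max}$. With $u=u_{max}$ we have $\dot s\ge u_{max}(s_{in}-s)-Cs$. Hence $s$ and $\gamma$ are bounded below by positive constants, and $|\xi-1|\le\eta$ from some time $t_1$ on. If $s(t_1)<\sigma$, keep $u=u_{max}$; then $\dot s=(s_{in}-s)(u_{max}-\gamma/\xi)\ge c$ while $s\le\sigma$. If $s(t_1)>\sigma$, take $u=0$; then $\dot s\le-\mu_{r_1}(\sigma)m(0)e^{-u_{max}t_1}$ while $s\ge\sigma$. No constant depends on $\alpha$.
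\end{proof}

\begin{lemma}\label{lem-slow}
Let $\alpha,\eta>0$. There are $L,\delta>0$ such that, for every solution and every $t\ge L$,
\[
\sup_{[t-L,t]}|s-s(t)|\le\delta\quad\Longrightarrow\quad\|p(t)-\varphi_{s(t),\alpha}\|_1\le\eta.
\]
In particular, $s(t)\to\sigma$ implies $p(t)\to\varphi_{\sigma,\alpha}$ in $L^1$.
\end{lemma}

\begin{proof}
Let $\sigma=s(t)$ and $\varphi=\varphi_{\sigma,\alpha}$. By smoothing and the spectral gap, every probability density $q$ satisfies
\[
e^{L(\alpha\Delta+\mu(\sigma,\cdot)-\Lambda(\sigma,\alpha))}q=\frac{(q,\varphi)}{\|\varphi\|_2^2}\,\varphi+O(e^{-cL})\quad\text{in }L^2,\qquad L\ge1.
\]
Also $c\le\varphi\le C$. These bounds are uniform in $\sigma\in[0,s_{in}]$. Take $q=p(t-L)$, choose $L$ large, and then choose $\delta$ small in \eqref{comp}.
\end{proof}

\subsection{Feasibility implies existence}

\begin{lemma}\label{lem-exist}
Let $\alpha\ge0$. If \eqref{OCP} is feasible, it has an optimal control.
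\end{lemma}

\begin{proof}
Let $T_{u_n}\to T^*$. The functions $s_n$ are uniformly Lipschitz. Along a subsequence, $u_n\to u\in\U$ weakly-$*$ and $s_n\to s$ locally uniformly. Let $g$ solve the first equation of \eqref{red} for this $s$, with $g(0)=f_0$. By \eqref{comp}, $f_n\to f:=e^{-\int_0^tu}g$ in $L^1$, locally uniformly in time. Passing to the limit in the integrated substrate equation shows that $(s,f)$ is the solution associated with $u$. Finally $\K[f(t)]=\lim\K[f_n(t)]\le k_0$ for $t>T^*$, and for $t=T^*$ by continuity.
\end{proof}

\section{Target controllability for all mutation rates}\label{sec3}

\subsection{Proof of Theorem \ref{th1}}
Integrating the eigenvalue equation over $\O$ gives
\begin{equation}\label{Lrho}
\Lambda(\sigma,\alpha)=\av{\mu(\sigma,\cdot)}_{\varphi_{\sigma,\alpha}}=\mu_{\rho(\sigma,\alpha)}(\sigma).
\end{equation}

\noindent\emph{Step 1: proof of (i).}
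By Lemma~\ref{lem-exist}, it suffices to prove feasibility. Let $\alpha>0$, and choose $\sigma\in(0,\sigma_\alpha)$ with $\K[\varphi_{\sigma,\alpha}]<k_0$. Holding $s$ at $\sigma$ at once might require $u>u_{max}$. We therefore move slowly along stationary states, as in the quasi-static method of Coron and Tr\'elat \cite{CT}. Since $\Lambda(\sigma,\alpha)<u_{max}$, there are $\eta\in(0,1)$ and $\sigma'\in(0,\sigma)$ with
\[
\frac\eta{s_{in}-\sigma}+\frac{\Lambda(\sigma,\alpha)+\bar\mu\eta}{1-\eta}\le u_{max},\qquad \mu_{r_0}(\sigma')\le\Lambda(\sigma,\alpha).
\]
Take $L,\delta$ from Lemma~\ref{lem-slow}, and use Lemma~\ref{lem-s}(b) to reach $s=\sigma'$ with $|\xi-1|\le\eta$. Then hold $s$ for a time $L$, raise it to $\sigma$ with slope $\min(\eta,\delta/L)$, and keep it there.

During the first holding period, $\gamma\le\mu_{r_0}(\sigma')$. Afterwards $\gamma\le\Lambda(\sigma,\alpha)+\bar\mu\eta$, by Lemma~\ref{lem-slow} and \eqref{Lrho}. Hence the control in \eqref{red} is admissible, and $\K[f(t)]\to\K[\varphi_{\sigma,\alpha}]<k_0$.

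If $\alpha=0$, take $u=u_{max}$, so that $s\ge c$. Then $g=f_0\exp\int_0^t\mu(s,\cdot)$, and $\mu(s,z)-\mu(s,z')\ge c(r(z')-r(z))$ whenever $r(z)\le r(z')$. Hence $\K[f(t)]$ tends to the essential infimum of $r$ on $\{f_0>0\}$.

\smallskip
\noindent\emph{Step 2: infeasibility.}
Suppose that $\K[f(t)]\le k_0<k^-(\alpha)$ for all $t\ge T>0$. As $k\mapsto\mu_k(s)$ is convex and decreasing, $\gamma\ge\mu_{k_0}(s)$ for $t\ge T$.

The set $\{t\ |\ s(t)>\sigma_\alpha\}$ has finite measure. Indeed, it is empty if $\sigma_\alpha=s_{in}$. Otherwise $u_{max}=\Lambda(\sigma_\alpha,\alpha)<\mu_{k_0}(\sigma_\alpha)$ by \eqref{Lrho}, and Lemma~\ref{lem-s}(a) applies.

We now use the classical $L^2$ bound on growth by the frozen eigenvalue (see \cite[Section III.4]{Mi}). Since $\partial_tp=\alpha\Delta p+(\mu-\gamma)p$,
\[
\frac d{dt}\log\|p\|_2\le\Lambda(s,\alpha)-\gamma\le\Lambda(s,\alpha)-\mu_{k_0}(s),\qquad t\ge T.
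\]
The right side is bounded, and for $s\le\sigma_\alpha$ it is at most $\mu_{k^-(\alpha)}(s)-\mu_{k_0}(s)\le-cs$. As $\|p\|_2\ge|\O|^{-1/2}$, we get $s\in L^1(\R_+)$. Being Lipschitz, $s$ tends to $0$. Lemma~\ref{lem-slow} then gives $\K[f(t)]\to\K[1]\ge k^-(\alpha)>k_0$, a contradiction.

\smallskip
\noindent\emph{Step 3: monotonicity.}
Let $0<\alpha'<\alpha$ and $\sigma\in(0,\sigma_\alpha]$. Since $\Lambda$ is non-increasing in $\alpha$, there is $\sigma'\in(0,\sigma]$ with $\Lambda(\sigma',\alpha')=\Lambda(\sigma,\alpha)$. Then $\sigma'\le\sigma_{\alpha'}$, and \eqref{Lrho} gives $\rho(\sigma',\alpha')=\frac{\sigma'}\sigma\rho(\sigma,\alpha)$. Hence $k^-(\alpha')\le k^-(\alpha)$. \qed

\subsection{Proof of Theorem \ref{th2}}
We shall often use the identity
\begin{equation}\label{W}
\mu(s,\cdot)=\mu_{r_0}(s)-a(s)W_s,\qquad W_s:=\frac{r_0+s}{r+s}\,V=V-\frac{V^2}{r+s}.
\end{equation}
Note that $\frac{r_0}{r_1}V\le W_0\le W_s\le V$ and $V-W_s\le VW_s/r_0$.

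\begin{lemma}\label{lem-loc}
Fix $s\ge0$, let $e=\lambda(b,W_s)$, and let $\varphi>0$ be an associated eigenfunction. Then $\av V_\varphi\sim e\sim\E(b)$ as $b\downarrow0$.
\end{lemma}

\begin{proof}
We have $e\to0$, and $e\ge cb$ for $b\le1$ by concavity. As in Agmon's method \cite{Ag}, testing the equation with $\chi^2\varphi$ for a Lipschitz function $\chi$ gives $\int(W_s-e)\chi^2\varphi^2\le b\int|\nabla\chi|^2\varphi^2$. Given $\delta>0$, take $\chi=1$ on $\{V\ge\delta\}$ and $\chi=0$ on $\{V\le\delta/2\}$. For small $b$, we obtain
\[
\int_{\{V\ge\delta\}}\varphi^2\le C_\delta\, b\int_{\{V\ge\delta/2\}}\varphi^2 .
\]
By iteration, the left side is $O(b^n)\|\varphi\|_2^2$ for every $n$. Moreover $\|\varphi\|_2\le Cb^{-d/4}\|\varphi\|_1$ by \eqref{nash}. So $\{V\ge\delta\}$ carries a fraction $o(e)$ of the mass of both $\varphi$ and $\varphi^2$.

Since $\av{W_s}_\varphi=e$ and $\av{W_s}_{\varphi^2}\le e$, both $\av{V-W_s}_\varphi$ and $\av{V-W_s}_{\varphi^2}$ are at most $(\delta/r_0+o(1))e$. As $\delta$ is arbitrary and $e\le\E(b)\le e+\av{V-W_s}_{\varphi^2}$, the lemma follows.
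\end{proof}

Since $\Lambda(\sigma,\alpha)\uparrow\mu_{r_0}(\sigma)$ as $\alpha\downarrow0$, we have $\sigma_\alpha\downarrow\sigma_0$ and $a_\alpha:=\max_{[0,\sigma_\alpha]}a\downarrow a_*$. By \eqref{W} and Lemma~\ref{lem-loc},
\[
k^+(\alpha)-r_0\le\av V_{\varphi_{\sigma_*,\alpha}}\sim\E(\alpha/a_*).
\]
For $0<\sigma\le\sigma_\alpha$ and $\rho=\rho(\sigma,\alpha)$, \eqref{Lrho} and \eqref{W} give
\[
a(\sigma)\lambda(\alpha/a(\sigma),W_\sigma)=\mu_{r_0}(\sigma)-\mu_\rho(\sigma)\le a(\sigma)(\rho-r_0).
\]
Hence $k^-(\alpha)-r_0\ge\lambda(\alpha/a_\alpha,W_0)\sim\E(\alpha/a_\alpha)$. By concavity, $\E(\alpha/a_\alpha)\ge(a_*/a_\alpha)\E(\alpha/a_*)$, which completes the proof. \qed

\section{The critical mutation rate}\label{sec4}

The proof of Theorem~\ref{th1}(ii) loses a term in Jensen's inequality. We now keep this term. We show that its time average differs from its linearization at the best stationary state by a small multiple of the mean square fluctuation of $s$, while such fluctuations cost a fixed multiple of the same quantity. Hypothesis~\ref{H1} is assumed in Sections~\ref{sec41}--\ref{sec43}. There, $\alpha>0$ is small, and constants do not depend on $\alpha$, $k_0$, the control or the initial data.

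\subsection{Rescaling and spectral estimates}\label{sec41}
Set
\[
\ell=\alpha^{1/(\beta+2)},\qquad\eps=\ell^\beta,\qquad x=\frac{z-\bar x}\ell\in\O_\ell,\qquad\tau=\eps t.
\]
Integrals and norms are now taken on $\O_\ell$. Define
\[
v=\frac V\eps,\qquad j_s=\frac{v^2}{r+s},\qquad w_s=\frac{W_s}\eps=v-\eps j_s,\qquad Q_s=a(s)w_s .
\]
For $s\in[0,s_{in}]$ we have $c|x|^\beta\le w_s\le v\le C|x|^\beta$. The functions $Q_s$, $j_s$ and their first two $s$-derivatives are bounded by $C(1+|x|)^{2\beta}$. With $\omega=(1+|x|^2)^{N/2}$, we write $|h|_N:=\|\omega h\|_2$. We shall use
\begin{equation}\label{IMS}
\int\nabla h\cdot\nabla(\omega^2h)=\int|\nabla(\omega h)|^2-\int|\nabla\omega|^2h^2\ge-\int\frac{N^2}{1+|x|^2}\,\omega^2h^2 .
\end{equation}
For a probability density $q\in H^1(\O_\ell)$, inequality \eqref{nash} becomes
\begin{equation}\label{nash2}
\|\nabla q\|_2^2/\|q\|_2^2\ge c\|q\|_2^{4/d}-\ell^2 .
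\end{equation}
By the Markov and Cauchy--Schwarz inequalities and \eqref{nash2}, for each $\bar\kappa>0$ there are $R,c,c_0>0$ such that, for small $\alpha$,
\begin{equation}\label{tight}
\av v_q\le\bar\kappa\quad\Longrightarrow\quad\int_{|x|<R}q\ge\frac12,\qquad\|q\|_2\ge c,\qquad\|\nabla q\|_2^2\ge c_0\|q\|_2^2 .
\end{equation}

For $\theta\in[1,2]$, let $H=-\theta^{-1}\Delta+Q_s$. Let $E$ be its lowest eigenvalue, $\psi>0$ its eigenfunction with $\|\psi\|_2=1$, and $D=\|\nabla\psi\|_2^2$. Up to scaling, $\psi$ is $\varphi_{s,\alpha/\theta}$, and $\Lambda(s,\alpha/\theta)=\mu_{r_0}(s)-\eps E$.

\begin{lemma}\label{lem-spec}
Fix $s_1\in(0,s_{in})$ and $N,R,C_0>0$. For small $\alpha$, uniformly in $(s,\theta)\in[s_1,s_{in}]\times[1,2]$:
\begin{itemize}
\item[(a)] $E+|\psi|_N\le C$, and both $\int\psi$ and $D$ lie in $[c,C]$;
\item[(b)] the spectral gap of $H$ is at least $c$, and $(q,\psi)\ge c$ whenever $q\ge0$, $\|q\|_2\le C_0$ and $\int_{|x|<R}q\ge\frac12$;
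\item[(c)] $|h|_N\le C|(H-E)h|_N$ for all $h\perp\psi$ in the domain of $H$, and $|\partial_s\psi|_N+|\partial_\theta\psi|_N\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A fixed cut-off function in the Rayleigh quotient gives $E\le C$, so $D\le C$. Since $Q_s\ge c|x|^\beta$, \eqref{IMS} yields, in the sense of forms,
\begin{equation}\label{coer}
((H-E)h,\omega^2h)\ge|h|_N^2-C|h|_0^2 .
\end{equation}
Taking $h=\psi$ bounds $|\psi|_N$ for every $N$, and hence $\int\psi$. By \eqref{nash2}, $D+\ell^2\ge c(\int\psi)^{-4/d}$, which gives both lower bounds.

(b) Consider any sequence $\alpha_n\to0$ and parameters $(s_n,\theta_n)$, with $\theta_n\to\theta$. If $\bar x\in\O$, the domains $\O_\ell$ exhaust $\O_\infty=\R^d$. If $\bar x\in\partial\O$, we flatten the boundary by a shear. As $\partial\O$ is $C^1$, the rescaled shears tend to the identity in $C^1_{loc}$, and the limit domain $\O_\infty$ is a half-space. Along a subsequence, the potentials converge locally weakly-$*$ to some $Q_\infty$ comparable to $|x|^\beta$. The operator $H_\infty=-\theta^{-1}\Delta+Q_\infty$ on $\O_\infty$ has compact resolvent, and its lowest eigenvalue is simple with eigenfunction $\psi_\infty>0$.

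Normalized eigenfunctions of $H$ with bounded eigenvalues are bounded in $H^1$ and in $L^2(|x|^\beta dx)$. They are therefore precompact in $L^2$, and by the weak formulation their limits are eigenfunctions of $H_\infty$. Being nonnegative, $\psi_n$ converges to $\psi_\infty$. If the gap tended to $0$, the second eigenfunctions would converge to a ground state of $H_\infty$ orthogonal to $\psi_\infty$, which is impossible. Likewise, functions $q_n$ as in the statement have a weak limit point $q\ge0$ with $q\ne0$, and $(q,\psi_\infty)>0$. So $(q_n,\psi_n)$ cannot tend to $0$.

(c) The gap gives $|h|_0\le C|(H-E)h|_0$, and \eqref{coer} gives the weighted bound. Differentiating the eigenvalue equation gives
\begin{equation}\label{dpsi}
(H-E)\partial_s\psi=(\partial_sQ_s\,\psi,\psi)\psi-\partial_sQ_s\,\psi,\qquad\partial_s\psi\perp\psi,
\end{equation}
so $|\partial_s\psi|_N\le C$. For $\partial_\theta\psi$, argue in the same way with $\theta H=-\Delta+\theta Q_s$.
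\end{proof}

Set $b(s)=1/a(s)$, $e=bE$, $J=\av{j_s}_\psi$, $Y=\int\partial_sj_s\,\psi^2$ and $\kappa=\av v_\psi$. These are functions of $(s,\theta)$, and we omit $\theta$ when $\theta=1$. We have $\K[\varphi_{s,\alpha/\theta}]=r_0+\eps\kappa$. Integrating the eigenvalue equation, and differentiating the eigenvalue $e$ of $-\theta^{-1}b\Delta+w_s$, gives
\begin{equation}\label{HF}
\kappa=e+\eps J,\qquad\partial_se=\theta^{-1}b'D-\eps Y,\qquad\partial_\theta e=-\theta^{-2}bD.
\end{equation}
By Lemma~\ref{lem-spec}, the functions $e$, $J$, $Y$ and $D=\theta(E-\int Q_s\psi^2)$ are bounded in $C^1([s_1,s_{in}]\times[1,2])$.

We now fix the constants. By Lemma~\ref{lem-spec}(a), there is $\bar\kappa$ with $\kappa(\sigma_*)\le\bar\kappa$ for small $\alpha$. Take $c_0$ from \eqref{tight}, choose $s_1\in(0,\sigma_*)$ with $4\bar\kappa a(s_1)\le c_0$, and set $I=[s_1,s_{in}]$. Let $\sigma$ minimize $\kappa$ on $[0,\sigma_\alpha]$, so that
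\[
k^+(\alpha)=r_0+\eps\kappa(\sigma),\qquad\kappa(\sigma)\le\bar\kappa .
\]
By \eqref{tight}, $c_0\le D(\sigma)\le E(\sigma)\le a(\sigma)\bar\kappa$. Since $a$ increases on $[0,s_1]$, it follows that $\sigma>s_1$.

\subsection{Optimality of the best stationary level}

\begin{proposition}\label{prop-key}
For small $\alpha>0$ and $k_0<k^+(\alpha)$, problem \eqref{OCP} is infeasible for all data in $\D$.
\end{proposition}

\begin{proof}
Let $P(\tau,x)=\ell^dp(t,z)$, which solves $\partial_\tau P=\Delta P-Q_sP+\av{Q_s}_PP$. Suppose that
\[
\av v_P\le\kappa_0:=\frac{k_0-r_0}\eps<\kappa(\sigma)\qquad\text{for all }\tau\ge\tau_0>0.
\]
We shall increase $\tau_0$ finitely many times. Dots denote $\tau$-derivatives.

\smallskip
\noindent\emph{Step 1: a priori bounds.}
Let $S=\log\|P\|_2$ and $\cR=\int(|\nabla P|^2+Q_sP^2)/\int P^2$. The function $S$ will serve as a storage function, in the sense of the dissipativity approach to steady-state optimality \cite{AAR}. We have
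\begin{equation}\label{S}
\dot S=-\cR+a(s)\big(\av v_P-\eps\av{j_s}_P\big)\le-\cR+\bar\kappa a(s).
\end{equation}
By \eqref{tight}, $S\ge-C$ and $\cR\ge c_0$. By \eqref{nash2}, $\dot S\le C-ce^{4S/d}$, so we may assume that $|S|\le C$ for $\tau\ge\tau_0$. Integrating \eqref{S} then gives
\[
\int_\tau^{\tau'}a(s)\ge\frac{c_0}{\bar\kappa}(\tau'-\tau)-C,\qquad\tau'\ge\tau\ge\tau_0.
\]
Next, using \eqref{IMS} and treating separately a large fixed ball and its complement,
\[
\frac12\frac d{d\tau}|P|_N^2\le\int\Big[\frac{N^2}{1+|x|^2}-a(s)(w_s-\bar\kappa)\Big]\omega^2P^2\le\Big(\frac{c_0}{2\bar\kappa}-a(s)\Big)|P|_N^2+C.
\]
By Gr\"onwall's lemma, we may assume that $|P|_{6\beta+d}\le C$ for $\tau\ge\tau_0$.

\smallskip
\noindent\emph{Step 2: response to fluctuations of $s$.}
Let $\psi$ and $E$ now correspond to $(\sigma,1)$, and let $\psi'=\partial_s\psi$ at this point. Set
\[
\cL=-\Delta+Q_\sigma-E,\qquad y=s-\sigma,\qquad U=Q_s-Q_\sigma,\qquad G=\frac P{(P,\psi)},\qquad h=G-\psi .
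\]
By Step 1, \eqref{tight} and Lemma~\ref{lem-spec}(b), $c\le(P,\psi)\le C$. Hence $|G|_{6\beta+d}\le C$ and $\int G\ge c$. Moreover $h\perp\psi$ and
\begin{equation}\label{h}
\partial_\tau h=-\cL h+F,\qquad F:=(UG,\psi)G-UG.
\end{equation}
Put $n=2\beta+d$ and $N=4\beta+d$. By Taylor's formula and \eqref{dpsi},
\begin{equation}\label{F}
|F|_N\le C|y|,\qquad|F-y\cL\psi'|_n\le C\big(y^2+|h|_N^2\big).
\end{equation}
Let $Z^2=|h|_N^2+C_1|h|_0^2$, with $C_1$ a large constant. The spectral gap and \eqref{coer} give $\frac12\frac d{d\tau}Z^2\le-cZ^2+C|y|Z$. Therefore
\[
Z(\tau)\le Ce^{-c(\tau-\tau_0)}+C\int_{\tau_0}^\tau e^{-c(\tau-\tau')}|y(\tau')|\,d\tau'.
\]
Denote by $\M$ the mean over $[\tau_0,\tau_0+\Theta]$, and by $o(1)$ terms that vanish as $\Theta\to\infty$ with $\alpha$ fixed. Young's convolution inequality gives
\begin{equation}\label{gain}
\M\big[|h|_N\big]\le C\M\big[|y|\big]+o(1),\qquad\M\big[|h|_N^2\big]\le C\M[y^2]+o(1).
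\end{equation}
Averaging \eqref{h} gives $\cL\,\M[h-y\psi']=\M[F-y\cL\psi']+o(1)$ in the norm $|\cdot|_n$. By Lemma~\ref{lem-spec}(c), \eqref{F} and \eqref{gain},
\begin{equation}\label{lin}
\big|\M[h-y\psi']\big|_n\le C\M[y^2]+o(1).
\end{equation}

\smallskip
\noindent\emph{Step 3: the Jensen term.}
The linear form $\Phi(q)=\int(j_\sigma-J(\sigma))q/\int\psi$ satisfies $|\Phi(q)|\le C|q|_n$, and $J'(\sigma)=\av{\partial_sj_\sigma}_\psi+\Phi(\psi')$. Expanding the quotient $\av{j_s}_P-J(\sigma)=\int(j_s-J(\sigma))G/\int G$, and using $a(s)=a(\sigma)+O(|y|)$, we find
\[
X:=a(s)\big(\av{j_s}_P-J(\sigma)-J'(\sigma)y\big)=a(\sigma)\Phi(h-y\psi')+O\big(y^2+|h|_N^2\big).
\]
By \eqref{gain} and \eqref{lin},
\begin{equation}\label{X}
|\M[X]|\le C\M[y^2]+o(1).
\end{equation}

\smallskip
\noindent\emph{Step 4: the cost of fluctuations.}
For $s\in I$, let $\tilde\kappa(s)=e(s)+\eps J(\sigma)+\eps J'(\sigma)(s-\sigma)$. This function has the same value and derivative as $\kappa$ at $\sigma$. By \eqref{HF},
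\[
\tilde\kappa'=DB,\qquad B(s):=b'(s)+\eps\,\frac{J'(\sigma)-Y(s)}{D(s)}.
\]
Since $b''(s)=2r_0^2/(\bar\mu s^3)$, we have $B'\ge c$ on $I$ for small $\alpha$. Let $A=-B(\sigma)$. As $\sigma>s_1$ minimizes $\kappa$ on $[0,\sigma_\alpha]$, we have $0\le A\le C$, and $A=0$ unless $\sigma=\sigma_\alpha$. Integrating $DB$ from $\sigma$ to $s$ gives
\[
\tilde\kappa(s)-\kappa(\sigma)\ge cy^2+A(cy_--Cy_+),\qquad s\in I,
\]
where $y_\pm=\max(\pm y,0)$. Now \eqref{S} gives
\[
\dot S+\eps X\le-\cR+a(s)\big(\kappa_0-\eps J(\sigma)-\eps J'(\sigma)y\big).
\]
If $s\in I$, then $\cR\ge a(s)e(s)$, so the right side is at most $-a(s)(\tilde\kappa(s)-\kappa_0)$. If $s<s_1$, it is at most $-c_0+a(s_1)(\bar\kappa+C\eps)\le-c_0/2$. The quantities $\kappa(\sigma)-\kappa_0$, $y$ and $A$ are bounded. So, after reducing $c$, we have in both cases
\begin{equation}\label{diss}
\dot S+\eps X\le-c(\kappa(\sigma)-\kappa_0)-cy^2-A(cy_--Cy_+).
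\end{equation}

\smallskip
\noindent\emph{Step 5: the constraint on $u$.}
We claim that
\begin{equation}\label{constr}
A\,\M[cy_--Cy_+]\ge o(1).
\end{equation}
This is clear if $A=0$. It is also clear if $\sigma=s_{in}$, since then $y_+=0$. In the remaining case $\sigma=\sigma_\alpha<s_{in}$, so $\Lambda(\sigma,\alpha)=u_{max}$. When $s>\sigma$, \eqref{Lrho} and \eqref{W} give
\[
\gamma-u\ge\av{\mu(s,\cdot)-\mu(\sigma,\cdot)}_G-\eps\big(\av{Q_\sigma}_G-\av{Q_\sigma}_\psi\big)\ge cy-C\eps|h|_N .
\]
Lemma~\ref{lem-s}(a) and \eqref{gain} then yield $\M[y_+]\le C\eps\M[y_++y_-]+o(1)$. This implies \eqref{constr} for small $\alpha$.

Finally, average \eqref{diss} and use \eqref{X}, \eqref{constr} and the boundedness of $S$. We obtain
\[
c(\kappa(\sigma)-\kappa_0)+(c-C\eps)\M[y^2]\le o(1),
\]
which is a contradiction for small $\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}\label{sec43}
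Part (i) follows from Theorem~\ref{th1}(i) and Proposition~\ref{prop-key}. The function $k^+$ is continuous because $\sigma_\alpha$ and $\varphi_{\sigma,\alpha}$ depend continuously on their parameters.

To prove monotonicity, let $\theta\in[1,2]$ and $\sigma'=\min(\sigma,\sigma_{\alpha/\theta})\in I$. The function $(s,\theta)\mapsto\Lambda(s,\alpha/\theta)$ has $s$-derivative at least $c$ and $\theta$-derivative $O(\eps)$. Hence $\sigma-\sigma'\le C\eps(\theta-1)$. By \eqref{HF}, $\partial_\theta\kappa\le-c$ and $|\partial_s\kappa|\le C$. For small $\alpha$ it follows that $\kappa(\sigma',\theta)\le\kappa(\sigma)-c(\theta-1)$. Since $\kappa(\sigma)\le\bar\kappa$, we get
\begin{equation}\label{mono}
k^+(\alpha/\theta)-r_0\le\big(1-c(\theta-1)\big)\big(k^+(\alpha)-r_0\big),\qquad\theta\in[1,2].
\end{equation}
Thus $k^+$ is increasing on $(0,\alpha_1]$ if $\alpha_1$ is small.

By Theorem~\ref{th2}, $k^+(0^+)=r_0$, so $\alpha_*$ is well defined. Part (ii) follows from (i) when $\alpha\le\alpha_1$. When $\alpha>\alpha_1$, it follows from Theorem~\ref{th1}(ii), because $k_0<k^-(\alpha_1)\le k^-(\alpha)$.

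For (iii), let $\tilde\alpha=a_*\E^{-1}(k_0-r_0)$. Theorem~\ref{th2} gives $k^+(\tilde\alpha)-r_0\sim k^+(\alpha_*)-r_0$, and \eqref{mono} forces $\tilde\alpha/\alpha_*\to1$. Under Hypothesis~\ref{H2}, apply the compactness argument of Lemma~\ref{lem-spec}(b) to $-\Delta+v$. It shows that $\E(b)/\sqrt b$ tends to the lowest eigenvalue $\sum_i\sqrt{h_i/2}$ of $-\Delta+\frac12\sum_ih_ix_i^2$ on $\R^d$; this is the usual harmonic approximation \cite{Si}. The value of $\nu_*$ follows. \qed

\subsection{Proof of Proposition \ref{prop-ex}}
For $q\in L^\infty(0,3)$, let $\Lambda[q]$ be the largest eigenvalue of $\partial_{zz}+q$, and let $\varphi[q]$ be its eigenfunction of mass one.

\smallskip
\noindent\emph{Step 1: a profile outside the convex hull of the stationary ones.}
Let $\hat r=i$ on $(i-1,i)$ for $i=1,2,3$. For $\sigma\in[0,\infty]$, let $q^\sigma=\sigma/(\hat r+\sigma)$, with values $q_1^\sigma,q_2^\sigma,q_3^\sigma$. The points $(q_1^\sigma-q_2^\sigma,q_1^\sigma-q_3^\sigma)$ form a compact curve. They equal the origin for $\sigma\in\{0,\infty\}$. Otherwise the ratio $(3+\sigma)/(4+2\sigma)$ of their coordinates determines $\sigma$. So half of the point with $\sigma=1$ is not on the curve. Hence, for a small $\sigma'\in(0,1)$, the potential $q^*=\frac12(q^{\sigma'}+q^1)$ differs from no $q^\sigma$ by a constant.

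Suppose that $\varphi[q^*]=\int\varphi[q^\sigma]\,d\pi(\sigma)$ for a probability measure $\pi$ on $[0,\infty]$. On $(0,1)$ we have $\varphi[q^\sigma]=c_\sigma\cos(\omega_\sigma z)$, with $c_\sigma>0$ and $\omega_\sigma^2=q_1^\sigma-\Lambda[q^\sigma]$, and similarly for $q^*$. Comparing the derivatives of orders $0,2,4$ at $z=0$ gives $\int c_\sigma(\omega_\sigma^2-\omega_*^2)^2d\pi=0$. The same argument applies at $z=3$, with hyperbolic cosines. Thus, for some $\sigma$, the potentials $q^\sigma-\Lambda[q^\sigma]$ and $q^*-\Lambda[q^*]$ agree on $(0,1)\cup(2,3)$. Both have principal eigenvalue $0$, so by strict monotonicity they also agree on $(1,2)$. This contradicts the choice of $q^*$.

The closed convex hull in $L^1$ of the compact set $\{\varphi[q^\sigma]\}$ consists of such averages. By the Hahn--Banach theorem, there are $\chi\in L^\infty$ and $k_0$ with
\begin{equation}\label{sep}
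\int\chi\,\varphi[q^*]<k_0<\min_{\sigma\in[0,\infty]}\int\chi\,\varphi[q^\sigma].
\end{equation}
These densities are uniformly bounded, so we may take $\chi$ continuous. Adding a constant to $\chi$ and $k_0$, we may take $\chi\ge4$.

\smallskip
\noindent\emph{Step 2: choice of $r$.}
Smoothing $\hat r$ and adding narrow spikes gives smooth functions $r^n\ge1$ such that $r^n\to\hat r$ in measure and $r^n\,dz\to\chi\,dz$ weakly as measures on $[0,3]$. A small modification makes them satisfy Hypothesis~\ref{H2}. The potentials $\sigma/(r^n+\sigma)$ take values in $[0,1]$ and tend to $q^\sigma$ in $L^1$, uniformly in $\sigma$. Their principal eigenfunctions are bounded in $W^{2,\infty}$, and so converge to $\varphi[q^\sigma]$ uniformly in $(\sigma,z)$. By \eqref{sep}, for $r=r^n$ with $n$ large we have $k^+(1)>k_0$, whatever $s_{in}$ is.

\smallskip
\noindent\emph{Step 3: choice of the control.}
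Let $s_n:\R\to[\sigma',1]$ be Lipschitz and $1/n$-periodic, with $s_n(0)=1$, taking each of the values $\sigma'$ and $1$ during a fraction $\frac12-o(1)$ of the period. For any times $t_n$, the potentials $\mu_{r^n(z)}(s_n(t_n+t))$ converge weakly-$*$ to $q^*$.

Fix $L>1$, and solve the linear equation in \eqref{red} with these potentials, starting from arbitrary probability densities. By parabolic regularity, the solutions are precompact in $C([1,L]\times[0,3])$. Their limits are nonnegative solutions of $\partial_tg=\partial_{zz}g+q^*g$, of mass at least one. If $L$ is large, the normalization of $g(L)$ is close to $\varphi[q^*]$, uniformly over these limits, as in Lemma~\ref{lem-slow}. By \eqref{sep}, for $L$ large and then $n$ large, we therefore have $\K[f(t)]\le k_0$ whenever $s$ has followed $s_n$ during $[t-L,t]$.

Fix such an $n$, which does not depend on $s_{in}>1$. Use Lemma~\ref{lem-s}(b) to reach $s=1$ with $|\xi-1|\le\frac12$, and then follow $s_n$. Along this path $\frac23\mu_{r_1}(\sigma')\le\gamma/\xi\le2$. If $s_{in}$ is large, the control in \eqref{red} thus takes values in $[0,4]$. Lemma~\ref{lem-exist} concludes the proof. \qed

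\section{Asymptotics of the minimum time}\label{sec5}

We work under the assumptions of Theorem~\ref{th4}, and now set
\[
\eps=k_0-r_0,\qquad x=\frac{z-\bar x}{\sqrt\eps},\qquad\tau=\eps t,\qquad v=\frac V\eps,\qquad w_s=\frac{W_s}\eps .
\]
Both $v$ and $w_s$ tend to $v_\infty=\frac12\sum_ih_ix_i^2$, locally uniformly in $x$ and uniformly in $s$. By \eqref{W}, $f$ is at each time proportional to the solution of
\begin{equation}\label{g}
\partial_\tau g=\alpha\eps^{-2}\Delta g-a(s)w_sg
\end{equation}
with initial value $f_0(\bar x+\sqrt\eps x)/f_0(\bar x)$.

\subsection{The limit equation}
The limit of \eqref{g} has Gaussian solutions, as is well known for quadratic fitness (see \cite{AC}). Functions are extended by zero to $\R^d$.

\begin{lemma}\label{lem-gauss}
Along a sequence $\eps\to0$, let $g\ge0$ solve \eqref{g} with uniformly bounded initial values tending locally uniformly to $1$. Suppose that $a(s(\cdot))\to a_\infty$ weakly-$*$ in $L^\infty(\R_+)$, as functions of $\tau$. Then for each $\tau$, $g(\tau)$ converges weakly-$*$ in $L^\infty(\R^d)$ to
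\[
g_\infty(\tau,x)=\prod_{i=1}^d\exp\Big(-\frac{\varpi_i(\tau)x_i^2}2-\nu\int_0^\tau\varpi_i\Big),\qquad
\dot\varpi_i=a_\infty h_i-2\nu\varpi_i^2,\quad\varpi_i(0)=0.
\]
\end{lemma}

\begin{proof}
We have $0\le g\le C$, and $\tau\mapsto\int g\chi$ is uniformly Lipschitz for each $\chi\in C_c^\infty(\R^d)$. So a subsequence converges weakly-$*$ in $x$, locally uniformly in $\tau$. This allows us to pass to the limit in $a(s)\int w_sg\chi$. The limit is a bounded weak solution of $\partial_\tau g=\nu\Delta g-a_\infty v_\infty g$ with $g(0)=1$, and so is $g_\infty$.

The backward equation with a Gaussian final value has a Gaussian solution. Testing against it shows that the difference of two bounded solutions is orthogonal to all translates of a Gaussian at each time. Hence this difference vanishes.
\end{proof}

When the $\varpi_i$ are positive, $\av{v_\infty}_{g_\infty}=\sum_ih_i/(2\varpi_i)$. If $a_\infty$ is a constant $a>0$, solving the Riccati equations shows that this sum equals $\Xi_a(\tau)$.

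\subsection{Proof of Theorem \ref{th4}}
\emph{Step 1: lower bound.}
Suppose that $\K[f(\tau_1/\eps)]\le k_0$ for some fixed $\tau_1>0$, along a sequence $\eps\to0$ and for some admissible controls. We show that $\tau_1\ge\tau_*$. After extraction, Lemma~\ref{lem-gauss} applies.

We first claim that $a_\infty\le a_*$ on $(0,\tau_1)$. This is clear if $\sigma_0=s_{in}$. Otherwise $\mu_{r_0}(\sigma_0)=u_{max}$. Since $\int g(0)\le C\eps^{-d/2}$ and $\int g(\tau_1)\ge c$, \eqref{W} and \eqref{g} give
\[
\int_0^{\tau_1/\eps}\big(\mu_{r_0}(s)-\gamma\big)\,dt=\log\frac{\int g(0)}{\int g(\tau_1)}\le C|\log\eps|.
\]
The integrand is nonnegative. Together with Lemma~\ref{lem-s}(a), this yields $\int_0^{\tau_1}(s-\sigma_0)_+\,d\tau\le C\eps|\log\eps|$, which proves the claim.

Next, $\int(v-1)g(\tau_1)\le0$, and $v\ge1$ outside a fixed ball. Hence $\int_{|x|<R}(v_\infty-1)g_\infty(\tau_1)\le0$ for all large $R$. This excludes $a_\infty=0$ a.e.\ on $(0,\tau_1)$, so all $\varpi_i(\tau_1)$ are positive. Letting $R\to\infty$ gives $\sum_ih_i/(2\varpi_i(\tau_1))\le1$. By comparison in the Riccati equations, this sum is at least $\Xi_{a_*}(\tau_1)$. Thus $\tau_1\ge\tau_*$, and $\liminf\eps T^*\ge\tau_*$.

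\smallskip
\noindent\emph{Step 2: a flat population under constant substrate.}
Let $\tau_1>\tau_*$, and choose $\sigma\in(0,\sigma_*)$ such that $\Xi:=\Xi_{a(\sigma)}(\tau_1)<1$. In the original variables, set $\cH=-\alpha\Delta+a(\sigma)W_\sigma$ and $\Gamma(t)=e^{-t\cH}1$. We claim that, uniformly for $t\ge\tau_1/\eps$,
\begin{equation}\label{flat}
\av V_{\Gamma(t)}\le(\Xi+o(1))\eps,\qquad\av{V^2}_{\Gamma(t)}\le C\eps^2 .
\end{equation}
Let $\zeta$ be smooth on $\bar\O$, equal to $|z-\bar x|^2$ near $\bar x$, positive elsewhere, and constant near $\partial\O$. Then $\zeta$, $V$ and $W_\sigma$ are comparable, and $|\nabla\zeta|^2+|\Delta(\zeta^2)|\le C\zeta$.

For $t\le\tau_1/\eps$ we have $\alpha t\le C\eps$ and $\alpha t^2\le C$. Hence $\exp(C_2\eps t-c_2t\zeta)$ is a supersolution of $\partial_t+\cH$ on this interval, for $c_2$ small and $C_2$ large. In the rescaled variable, this gives $\Gamma(\tau_1/\eps)\le Ce^{-c|x|^2}$. With Lemma~\ref{lem-gauss}, we obtain at time $\tau_1/\eps$
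\[
\av{W_\sigma}_\Gamma=(\Xi+o(1))\eps,\qquad y:=\av{\zeta^2}_\Gamma\le C\eps^2 .
\]
By the spectral theorem, $t\mapsto\log(1,e^{-t\cH}1)$ is convex. Its derivative is $-a(\sigma)\av{W_\sigma}_\Gamma$, so $\av{W_\sigma}_\Gamma$ is non-increasing. For $t\ge\tau_1/\eps$, Jensen's inequality now gives
\[
\frac{dy}{dt}=\alpha\av{\Delta(\zeta^2)}_\Gamma-a(\sigma)\av{W_\sigma\zeta^2}_\Gamma+a(\sigma)\av{W_\sigma}_\Gamma\,y\le C\eps^3-cy^{3/2}+C\eps y .
\]
Therefore $y\le C\eps^2$ for all such $t$. Since $V\le W_\sigma+V^2/r_0$, \eqref{flat} follows.

\smallskip
\noindent\emph{Step 3: upper bound.}
As $\mu_{r_0}(\sigma)<u_{max}$, Lemma~\ref{lem-s}(b) brings $s$ to $\sigma$ at a time $t_0\le C$, with $\xi$ so close to $1$ that $\mu_{r_0}(\sigma)/\xi\le u_{max}$ from then on. We then hold $s=\sigma$ with the admissible control $u=\gamma/\xi$, which is the auxostat (i) of \cite{ABC}.

Then $f(t_0+t)$ is proportional to $e^{-t\cH}q$. Here $q$ is the value at $t_0$ of the uniformly bounded solution of $\partial_tq=\alpha\Delta q-a(s)W_sq$ starting from $f_0/f_0(\bar x)$. Given a small $\eta>0$, we have $|f_0/f_0(\bar x)-1|\le\eta+C_\eta\zeta$. Since $e^{t\alpha\Delta}\zeta\le\zeta+C\alpha t$, Duhamel's formula gives $|q-1|\le2\eta+C_\eta V$ for small $\eps$.

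The operator $e^{-t\cH}$ is symmetric and preserves positivity. The inequality $2V(z)V(z')\le V(z)^2+V(z')^2$ therefore gives $(V,e^{-t\cH}V)\le(V^2,\Gamma(t))$. Hence
\[
\K[f(t_0+t)]-r_0=\frac{(V,e^{-t\cH}q)}{(\Gamma(t),q)}\le\frac{(1+2\eta)\av V_\Gamma+C_\eta\av{V^2}_\Gamma}{1-2\eta-C_\eta\av V_\Gamma},\qquad t\ge\tau_1/\eps.
\]
By \eqref{flat}, for $\eta$ small and then $\eps$ small, the right side is below $\eps$ for all $t\ge\tau_1/\eps$. So $T^*\le t_0+\tau_1/\eps$. As $\tau_1>\tau_*$ is arbitrary, $\limsup\eps T^*\le\tau_*$. \qed

\section{Concluding remarks and perspectives}

For small mutation, the dilution bound and the input concentration act on the threshold, to leading order, only through the constant $a_*$. The same is true of the minimum time in the setting of Theorem~\ref{th4}. If $s_{in}\ge r_0$ and $u_{max}\ge\bar\mu/2$, then $a_*=\bar\mu/(4r_0)$, so a larger dilution bound brings no gain at this order.

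Several questions remain open. We have not decided feasibility at the critical value $\alpha=\alpha_*$. Outside the setting of Theorem~\ref{th3}, we have only located the threshold in $[k^-,k^+]$, and Proposition~\ref{prop-ex} shows that the best stationary level does not always give it. Finally, Theorem~\ref{th4} provides asymptotically optimal strategies, but it does not describe the exact optimal controls.

\end{document}
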